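# Fixed Feedback Reproduces Backpropagation Beyond the Kernel Regime: A Gate-Weight Alignment Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback weights frozen at initialization are known to match backpropagation in the Neural Tangent Kernel (NTK) regime, where no features are learned. We prove that they can also match it when features are learned. In a wide hidden layer, the activity-dependent gates on the feedback path store the transpose of what the forward weights have learned. For residual networks with wide blocks and any smooth non-affine activation with bounded derivatives, a suitable scalar gate function makes fixed feedback equivalent to backpropagation in a feature-learning infinite-width limit. With ordinary derivative gates, a wide random layer acts as a trainable matrix with transposed feedback. Hence backpropagation on any network is reproduced by fixed feedback in a polynomially wider one. With weight decay, a layer of fixed width stays accurate for unlimited time. A layer of $m$ neurons with $k$ inputs needs an initial forward-feedback correlation of only about $\sqrt{k/m}$, and this is optimal up to a logarithm.

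## 1. Introduction

Backpropagation sends errors through the transposes of the current forward weights. No known biological mechanism keeps two sets of synapses equal in this way. Boopathy & Fiete (2022) showed that width removes much of the difficulty. In the NTK regime, weight changes are error-weighted sums of layer inputs, and rules with feedback frozen at initialization follow gradient descent. They argued from this that such rules should scale as well as gradient descent in sufficiently wide networks.

Their theorem falls short of that conclusion in two respects. The feedback must start as an exact copy of the forward weights. More seriously, the limiting learner is a kernel method, whose backward pass never needs to change. Feature-learning limits were left open. There the correct backward pass does change, and it is natural to expect that the feedback synapses must change with it.

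We show that they need not. The backward pass multiplies each neuron's error by a *gate*, usually the derivative of the activation, and this gate depends on the neuron's plastic input weights and bias. Suppose a neuron receives errors through a fixed vector $q$. Training on pairs $(x_t,\delta_t)$ of inputs and errors changes its gate in proportion to $\sum_t(q\cdot\delta_t)\sigma'(u\cdot x_t)$, where $u$ is its input weight vector. A new error $\delta$ multiplies this by $q\cdot\delta$.

Averaging over neurons turns the two factors containing $q$ into $\delta_t\cdot\delta$. If the outgoing feedback weights are slightly correlated with $u$, it turns the remaining factor into $x_t$. The result is $\sum_tx_t(\delta_t\cdot\delta)$, which is the transpose of the learned matrix $\sum_t\delta_tx_t^T$ applied to $\delta$.

Our contributions are as follows.

- We determine the forward and backward maps of a wide layer trained with fixed feedback. The bound holds at finite width and simultaneously for all training histories (Proposition 1).
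- We prove that fixed feedback with a suitable gate is equivalent to backpropagation on the same deep network, in a limit with feature learning at every depth (Proposition 2).
- We prove that fixed feedback with ordinary gates reproduces backpropagation on any architecture, once each weight matrix is replaced by a wide random layer (Proposition 3 and Corollary 1).
- We show that the initial correlation required is optimal up to a logarithm (Proposition 4).

## 2. Related Work

**Wide neural networks.** Wide networks train as kernel machines under NTK scaling (Jacot et al., 2018; Chizat et al., 2019). They learn features under mean-field or maximal-update scaling (Mei et al., 2018; Yang & Hu, 2021). Littwin et al. (2021) showed that wide lazy layers separated by finite bottlenecks learn features in the bottlenecks. Our limit is of this last kind. Our proof also uses the mean-field view of neurons as independent particles driven by common signals.

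**Biologically-plausible learning.** Feedback alignment uses fixed random feedback (Lillicrap et al., 2016). Song et al. (2021) proved its convergence for wide two-layer networks, where the guarantee comes from the output layer. The Align-zero and Align-ada rules of Boopathy & Fiete (2022) freeze the whole backward pass. Their Align-prop rule freezes only its weights. Align-prop performed best in their experiments, and they suggested that its changing gates were the reason.

The closest later work is by Bordelon & Pehlevan (2023). They derived dynamical mean-field equations for fixed feedback having correlation $\rho$ with the initial weights. In the feature-learning regime, these equations differ from those of gradient descent. They contain a response term related to the effect we study.

Rules known to track backpropagation while hidden weight matrices learn features update or copy their feedback synapses. Examples are the Kolen–Pollack rule and weight mirrors (Kolen & Pollack, 1994; Akrout et al., 2019), product feedback alignment, which also uses a wide random relay (Ji-An & Benna, 2024), and the circuits of Abel & Ullman (2026). Our mechanism has the effect of the Kolen–Pollack rule with no plastic feedback synapse.

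Exactly copied feedback also remains correct if only biases are trained, and such networks are expressive (Williams et al., 2024). Here all forward weights are trained, and the initial copy is almost pure noise.

## 3. Alignment Between Gates and Weights

We first define a wide block and its learning rule. We then compute what the block passes forward and backward after an arbitrary training history.

### 3.1 Blocks with fixed feedback

A *block* has $m$ hidden neurons, and input and output dimensions at most $k$. On inputs with $|x|\le1$ it computes

$$F(x)=\frac1{\alpha m}\sum_{j=1}^m v_j\,\sigma(z_j(x)),\qquad z_j(x)=u_j\cdot x+b_j. \tag{1}$$

Throughout, $\sigma$ is non-affine and has bounded continuous derivatives of orders one to four.

Given an error $\delta$ at the output, backpropagation returns $\nabla F(x)^T\delta$. We replace $u_j$ and $v_j$ in the backward pass by vectors $a_j$ and $q_j$ that never change, and return

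$$B(x,\delta)=\frac1{\rho\varepsilon m}\sum_{j=1}^m a_j\,g(z_j(x))\,(q_j\cdot\delta). \tag{2}$$

The gate $g$ is a bounded scalar function with two bounded continuous derivatives. The ordinary choice is $g=\sigma'$.

We absorb the learning rate and the minus sign into $\delta$. A *presentation* of $(x,\delta)$ adds the increments

$$\Delta v_j=\alpha\,\sigma(z_j(x))\,\delta,\qquad (\Delta u_j,\Delta b_j)=\varepsilon\,(q_j\cdot\delta)\,\sigma'(z_j(x))\,(x,2). \tag{3}$$

The factor $2$ is a bias learning rate. If a block is used several times in a training step, its presentations are applied in turn after the backward pass.

Neurons are initialized independently. For each neuron, $(u,a)$, $(v,q)$ and $b$ are independent. The vectors $u,a,v,q$ are each standard Gaussian, and

$$\mathbb E[a\mid u]=\rho u,\qquad \mathbb E[v\mid q]=\rho q,\qquad 0<\rho\le1. \tag{4}$$

This covers jointly Gaussian weights. It also covers copying each synapse with probability $\rho$ and drawing it independently otherwise. The bias is either $N(0,2)$ or zero.

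With $\rho=1$, $\alpha=\varepsilon$ and $g=\sigma'$, the rule is Align-prop. *Backpropagation* on a block means returning $\nabla F(x)^T\delta$ and replacing $\varepsilon q_j$ in (3) by $\alpha v_j$.

We allow weight decay $\lambda\in[0,1)$. At each presentation, the displacement of every forward parameter from its initial value is multiplied by $1-\lambda$, and the increment is added. Unless stated otherwise, $\lambda=0$.

A *stream* is a sequence of presentations $(x_t,\delta_t)_{t\le n}$ with $|x_t|\le1$. It has *budget* $\Lambda\ge1$ if $\sum_{t\le i}(1-\lambda)^{i-t}|\delta_t|\le\Lambda$ for all $i\le n$. We write $\bar\delta_t=(1-\lambda)^{n-t}\delta_t$. Constants $C,c>0$ depend only on $\sigma$ and $g$.

### 3.2 Alignment at finite width

Let $z=u\cdot x+b$ and $z'=u\cdot x'+b$ be pre-activations at initialization, and put $\mu=\rho\varepsilon/\alpha$. Define a scalar forward kernel and a vector backward kernel:

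$$\theta(x,x')=\mathbb E[\sigma(z)\sigma(z')]+\mu\,(x\cdot x'+2)\,\mathbb E[\sigma'(z)\sigma'(z')],$$

$$\psi(x,x')=(x\cdot x'+2)\,\mathbb E[u\,g'(z)\sigma'(z')].$$

**Proposition 1.** *Suppose $\varepsilon\Lambda\le1$, $\rho\varepsilon\le\alpha\le1/\Lambda$ and $kT^2\log m\le m$. Put*

$$\mathcal E=C\Big(\varepsilon\Lambda^2+\frac1{\rho\varepsilon}\sqrt{\frac{kT^2\log m}{m}}\Big).$$

*(a) With probability at least $1-1/m$ over the initialization, the following holds. After every stream of length at most $T$ and budget $\Lambda$, and for all $|x|,|\delta|\le1$,*

$$\Big|F(x)-\sum_t\theta(x,x_t)\,\bar\delta_t\Big|\le\mathcal E, \tag{5}$$

$$\Big|\nabla F(x)^T\delta-\sum_t(\bar\delta_t\cdot\delta)\,\nabla_x\theta(x,x_t)\Big|\le\mathcal E, \tag{6}$$

$$\Big|B(x,\delta)-\sum_t(\bar\delta_t\cdot\delta)\,\psi(x,x_t)\Big|\le\mathcal E. \tag{7}$$

*(b) Suppose also that $\lambda>0$, $T=\lceil C\lambda^{-1}\log m\rceil$ and $\varepsilon\Lambda\sqrt{k+\log m}\le c$. Then, with probability at least $1-2/m$, the three bounds hold after every stream of any length with $|\delta_t|\le\lambda\Lambda$.*

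*(c) If $\alpha=\rho\varepsilon$ and $\lambda=0$, then (5) and (6) hold as in (a) for a block trained by backpropagation.*

The proof is in Appendix A. Because the bounds hold for all streams at once, they apply inside a deep network, where a block's stream depends on its own weights.

We say that gates and weights are *aligned* when $\psi$ agrees with $\nabla_x\theta$, up to a fixed gain, in the directions in which the input can move. By (6) and (7), fixed feedback then returns the gradient of whatever the block has learned.

### 3.3 Discussion

Take $|x|=|x'|=1$, $b\sim N(0,2)$ and $\mu=1$. Then $z$ and $z'$ have variance $3$ and covariance $\tau=x\cdot x'+2\in[1,3]$. Write $K[\phi,\chi](\tau)=\mathbb E[\phi(z)\chi(z')]$. Gaussian integration by parts gives, up to multiples of $x$,

$$\nabla_x\theta=\big(2K[\sigma',\sigma']+\tau K[\sigma'',\sigma'']\big)\,x',\qquad \psi=\tau K[g',\sigma'']\,x'. \tag{8}$$

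Multiples of $x$ are removed when the error passes back through a normalization onto the sphere.

Expand $\kappa=K[\sigma,\sigma]=\sum_p\kappa_p\tau^p$. Since $K[\sigma',\sigma']=\kappa'$ and $K[\sigma'',\sigma'']=\kappa''$, the two coefficients in (8) for $g=\sigma'$ are

$$\sum_pp(p+1)\kappa_p\tau^{p-1}\qquad\text{and}\qquad\sum_pp(p-1)\kappa_p\tau^{p-1}.$$

So Align-prop returns the fraction $(p-1)/(p+1)$ of the gradient of the learned degree-$p$ component. Align-ada and Align-zero return none of it, because their backward pass does not depend on the stream. The next section gives two ways to recover all of it.

## 4. Fixed Feedback Reproduces Backpropagation

### 4.1 On the same network

A *block network* is a fixed computation graph of blocks and parameter-free $C^1$ operations, including the loss. The input of each block is produced by a $C^1$ map onto the unit sphere. Parameter-free operations are differentiated exactly, as in feedback alignment.

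The main example is a residual network with normalization:

$$h_l=h_{l-1}+F_l(x(h_{l-1}))\quad(l<L),\qquad f=F_L(x(h_{L-1})),\qquad x(h)=\frac{(h,1)}{|(h,1)|}. \tag{9}$$

**Proposition 2.** *Let $b\sim N(0,2)$, and let $\rho=\rho_m$ satisfy $\rho^2m/\log m\to\infty$. Set*

$$\varepsilon=\Big(\frac{\log m}{\rho^2m}\Big)^{1/4},\qquad\alpha=\rho\varepsilon.$$

*There are gates $g_m$, depending only on $\sigma$ and the sequence $(\rho_m)$, with the following property.*

*Fix any block network, learning rate and finite sequence of training examples. Train one copy with fixed feedback and one with backpropagation. As $m\to\infty$, the inputs, outputs and output errors of all blocks converge in probability, at every step, to the same deterministic limits in both copies. So do the predictions on any fixed test input.*

The proof is in Appendix B. All neurons use the same gate function, which does not change during training.

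This limit learns features. In (9), every block starts as the zero function. The first step gives the readout $F_L=\theta(\cdot,x_1)\delta_1$. At the second step, on an input $h$, every residual block receives the error

$$(\delta_1\cdot\delta_2)\,\big(2\kappa'(\tau)+\tau\kappa''(\tau)\big)\,\nabla x(h)^Tx_1.$$

Here $\delta_1,\delta_2$ are the readout errors and $\tau=x(h)\cdot x_1+2$. This vector is nonzero for generic data, so every $h_l$ moves by an amount that does not vanish with $m$.

Under Align-ada or Align-zero, the readout's backward message tends to zero, by (7) for the empty stream. Only the readout learns under those rules.

### 4.2 On any network, with ordinary gates

Now suppose that $\sigma$ is a *smooth rectifier*:

$$\sigma(0)=0,\qquad\sigma(z)-\sigma(-z)=z,\qquad\sigma''(0)\ne0.$$

GELU, SiLU and centered softplus are examples. Use zero initial biases and the ordinary gate $g=\sigma'$. Scale the input by a small constant $s$, and the two outputs by fixed gains:

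$$\widehat F(h)=\frac{4F(sh)}{s^2},\qquad\widehat B(h,\delta)=\frac{B(sh,\delta)}{2\sigma''(0)^2s}.$$

We call this a *linear block*. Its rule is feedback alignment with correlation $\rho$, layerwise learning rates and a fixed feedback gain. We compare it with a matrix trained on the same presentations:

$$W\leftarrow(1-\lambda)W+\delta_th_t^T,\qquad\text{starting from }W=0. \tag{10}$$

**Proposition 3.** *Let $0<\xi\le1$, and consider presentations with $|h_t|\le1$. In each case below there are constants $s,\varepsilon,\alpha$ such that, with probability at least $1-2/m$,*

$$|\widehat F(h)-Wh|\le\xi,\qquad|\widehat B(h,\delta)-W^T\delta|\le\xi|\delta|\qquad\text{for all }|h|\le1\text{ and all }\delta. \tag{11}$$

*(a) The bounds hold after every stream of length at most $T$ and budget $\Lambda$, provided*

$$\frac m{\log m}\ge C\,\frac{kT^2}{\rho^2}\Big(\frac\Lambda\xi\Big)^8.$$

*(b) If $\lambda>0$, they hold at all times along every infinite stream with $|\delta_t|\le\lambda\Lambda$, provided*

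$$\frac m{\log^4m}\ge C\,\frac{k^2}{\rho^2\lambda^2}\Big(\frac\Lambda\xi\Big)^8.$$

The proof is in Appendix C. To leading order, the matrix $W$ is stored in the output weights $v_j$, which never enter the backward pass. Its transpose is built separately in the gates.

Consider any *reference network* made of weight matrices of size at most $k\times k$ and parameter-free operations. Matrices may be shared, so convolutional, recurrent and attention networks are included. It is trained by stochastic gradient descent from any initialization, in any parameterization.

Replace each matrix by a linear block. Load its initial value $W_0$ with the presentations $(e_i,W_0e_i)$, where the $e_i$ are basis vectors. For a Gaussian initialization, these loading errors are just noise. Inputs of norm up to $R$ are handled by presenting $(h/R,R\delta)$ and multiplying $\widehat F$ by $R$.

**Corollary 1.** *On the event that (11) holds for every block:*

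1. *While the streams stay within the bounds of Proposition 3, the wide network executes backpropagation on the reference network. Its only deviation is the error (11) in each matrix-vector product.*
2. *If the operations are $C^1$, then over any fixed number of steps its activations, errors and effective matrices converge to those of the reference run as $\xi\to0$.*
3. *Suppose the reference run uses fixed-point signals. That is, each matrix receives at most $T$ presentations, including loading, and their vectors have entries in $\mathbb Z/N$ and norm at most $1$. If the outputs $\widehat F$ and $\widehat B$ are rounded to $\mathbb Z/N^3$, the run is reproduced exactly, at a width polynomial in $k$, $T$, $N$ and $1/\rho$.*

## 5. How Much Initial Correlation Is Needed

For fixed $T$, $\Lambda$ and $\xi$, Proposition 3(a) needs $\rho^2m$ to be of order $k\log m$. No choice of gate or plasticity rule improves this by more than the logarithm.

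**Proposition 4.** *Let the input dimension be $k$, with $2\le k\le m$. Let $a_j=\rho u_j+\sqrt{1-\rho^2}\,a_j'$, where $u_j$ are the initial input weights and $a_j'$ are independent standard Gaussian vectors. Let $r\in\mathbb R^m\setminus\{0\}$ and a unit vector $w$ be such that $(r,w,(u_j))$ is independent of $(a_j')$. Then, with probability at least $1/2$,*

$$\tan^2\angle\Big(\sum_ja_jr_j,\;w\Big)\ge c\,\frac{(1-\rho^2)k}{1+\rho^2m}.$$

The proof is in Appendix D. Take $r_j$ to be the signal that neuron $j$ sends backward after a prescribed stream, and $w$ to be the direction of the true gradient. The signals may be arbitrary functions of the stream, the forward weights and the $q_j$.

For $\rho$ bounded away from one, a small angle requires $\rho^2m/k$ to be large. The proposition concerns prescribed streams, which (11) must handle. It does not exclude rules that learn the $a_j$ from their effect on later inputs.

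## 6. Conclusion

Feedback synapses do not have to change for a network to follow backpropagation through feature learning. An initial correlation slightly above chance is enough, provided that errors pass through wide gated layers. This supports the view of Boopathy & Fiete (2022) that width can replace continual weight transport, well beyond the kernel regime.

The results have limits. The wide layers themselves move little, and features are learned in the narrower layers between them. We do not claim that Align-prop equals backpropagation on an unmodified network with equal layer widths. Proposition 2 gives no rate for its gates, and the exponent in Proposition 3 is not optimized. We have not run experiments at practical widths.

## Appendix

### A. Proof of Proposition 1

For a fixed stream, neurons evolve independently, so the block's outputs are averages of i.i.d. terms. We expand the expectations of these terms to first order. We then show that the averages are close to their expectations for all streams at once.

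Let $\omega=(u,b,v,a,q)$ be one neuron's initial data. A superscript $(t)$ denotes its state after $t$ presentations. Prepending zero errors changes nothing, so we may assume that the stream has length $T$. For $|w|\le1$, define

$$f_1=(w\cdot v^{(T)})\,\sigma(z^{(T)}(x)),$$
$$f_2=(w\cdot u^{(T)})\,\sigma'(z^{(T)}(x))\,(v^{(T)}\cdot\delta),$$
$$f_3=(w\cdot a)\,g(z^{(T)}(x))\,(q\cdot\delta).$$

Their averages over neurons are $\alpha\,w\cdot F(x)$, $\alpha\,w\cdot\nabla F(x)^T\delta$ and $\rho\varepsilon\,w\cdot B(x,\delta)$.

**Step 1: displacements.** Fix a stream. Write $z=z^{(0)}(x)$, $z_t=z^{(0)}(x_t)$ and $\tau_t=x\cdot x_t+2$. By (3),

$$z^{(T)}(x)-z=\varepsilon\sum_t(q\cdot\bar\delta_t)\,\sigma'(z^{(t-1)}(x_t))\,\tau_t.$$

The function $\sigma'$ is bounded, and $q\cdot\bar\delta_t$ has sub-Gaussian norm at most $C|\bar\delta_t|$. So the left side has sub-Gaussian norm at most $C\varepsilon\Lambda$. The same bound holds at every earlier time, and for $w\cdot(u^{(T)}-u)$.

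Since $\sigma$ grows at most linearly, $w\cdot(v^{(T)}-v)$ has sub-Gaussian norm at most $C\alpha\Lambda$. Each $f_i$ is therefore a product of two sub-Gaussian factors and possibly a bounded factor. Its sub-exponential norm is at most $C$, independently of $k$.

Replacing $z^{(t-1)}(x_t)$ by $z_t$ in the increments gives

$$z^{(T)}(x)-z=\varepsilon\sum_t(q\cdot\bar\delta_t)\,\sigma'(z_t)\,\tau_t+O(\varepsilon^2\Lambda^2),$$
$$w\cdot(u^{(T)}-u)=\varepsilon\sum_t(q\cdot\bar\delta_t)\,\sigma'(z_t)\,(w\cdot x_t)+O(\varepsilon^2\Lambda^2), \tag{12}$$
$$w\cdot(v^{(T)}-v)=\alpha\sum_t(w\cdot\bar\delta_t)\,\sigma(z_t)+O(\alpha\varepsilon\Lambda^2).$$

By the Hölder and Minkowski inequalities, these remainder bounds hold in every fixed $L^p$.

**Step 2: expectations.** The trajectory of $(u^{(t)},b^{(t)})$ is a function of $(u,b,q)$ alone. By (4), we may therefore replace $a$ by $\rho u$, and the initial $v$ by $\rho q$, inside the expectations. We do this *before* expanding, so that the remainders also carry the factor $\rho$.

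The zeroth-order terms vanish, because $q$ is centered and independent of $(u,b)$. We use (12), Taylor's theorem and $\mathbb E[qq^T]=I$. For the backward message,

$$\mathbb Ef_3=\rho\,\mathbb E\big[(w\cdot u)\,g(z^{(T)}(x))\,(q\cdot\delta)\big]=\rho\varepsilon\sum_t(\bar\delta_t\cdot\delta)\,w\cdot\psi(x,x_t)+O(\rho\varepsilon^2\Lambda^2).$$

For $f_1$ and $f_2$, split $v^{(T)}$ into $v$ and $v^{(T)}-v$. This gives

$$\mathbb Ef_1=\sum_t(w\cdot\bar\delta_t)\Big(\rho\varepsilon\,\tau_t\,\mathbb E[\sigma'(z)\sigma'(z_t)]+\alpha\,\mathbb E[\sigma(z)\sigma(z_t)]\Big)+R_1,$$

$$\begin{aligned}\mathbb Ef_2=\sum_t(\bar\delta_t\cdot\delta)\Big(&\rho\varepsilon\,(w\cdot x_t)\,\mathbb E[\sigma'(z)\sigma'(z_t)]+\rho\varepsilon\,\tau_t\,\mathbb E[(w\cdot u)\sigma''(z)\sigma'(z_t)]\\&+\alpha\,\mathbb E[(w\cdot u)\sigma'(z)\sigma(z_t)]\Big)+R_2.\end{aligned}$$

Here $|R_1|,|R_2|\le C(\rho\varepsilon+\alpha)\varepsilon\Lambda^2\le C\alpha\varepsilon\Lambda^2$. The two large brackets equal $\alpha\,\theta(x,x_t)$ and $\alpha\,w\cdot\nabla_x\theta(x,x_t)$.

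After division by $\alpha$, $\alpha$ and $\rho\varepsilon$, the expectations of $f_1$, $f_2$ and $f_3$ match the sums in (5)–(7), tested against $w$, to within $C\varepsilon\Lambda^2$.

**Step 3: uniformity over streams.** Collect the parameters into

$$\vartheta=\big((x_t,\delta_t/\Lambda)_{t\le T},\,x,\,\delta,\,w\big).$$

The admissible $\vartheta$ form a subset of a product of $2T+3$ unit balls, each of dimension at most $k$.

Along every admissible stream, the neuron's state has norm at most $R=C(1+|\omega|)$. On that ball, one update is Lipschitz in the state and in $(x_t,\delta_t/\Lambda)$, with constant $CR^2$. This uses $\varepsilon\Lambda\le1$ and $\alpha\Lambda\le1$. So each $f_i$ is Lipschitz in $\vartheta$, with constant

$$\ell(\omega)=\big(C(1+|\omega|)\big)^{CT}.$$

Gaussian moment bounds give $\mathbb E\,\ell\le(CkT)^{CT}\le m^{CT}$. By Markov's inequality, the average of $\ell$ over neurons is at most $m^{CT}$ with probability at least $1-1/(2m)$.

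Take a net of admissible parameters with mesh $m^{-C'T}$, where $C'$ is large. Moving to the nearest net point changes each average and each expectation by at most $1/m$. The logarithm of the net's size is at most $CD$, where $D=kT^2\log m$.

Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) bounds the probability that an average deviates from its mean by more than $y$ by $2\exp(-cm\min(y^2,y))$. Take $y=C\sqrt{D/m}$ and recall that $D\le m$. A union bound then controls all net points with probability at least $1-1/(2m)$.

Hence all three averages are uniformly within $C\sqrt{D/m}$ of their expectations. Combine this with Step 2, use $\alpha\ge\rho\varepsilon$, and take the supremum over $w$. This proves (a).

**Step 4: streams of any length.** With probability at least $1-1/m$, all neurons satisfy $1+|\omega|\le R_0=C\sqrt{k+\log m}$. Under the hypotheses of (b), one update of $(u,b)$ is then Lipschitz with constant

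$$1-\lambda+C\varepsilon R_0\lambda\Lambda\le1-\lambda/2.$$

Given a stream longer than $T$, compare the block with a copy that starts from the initial state and sees only the last $T$ presentations. Their values of $(u,b)$ differ by at most $C(1-\lambda/2)^i$ after $i$ of these presentations. Summing the resulting differences in the increments of $v$ shows that the final states differ by at most

$$C(R_0+\lambda T)(1-\lambda/2)^T\le m^{-10},$$

provided the constant in $T$ is large enough.

The outputs of the two copies thus differ by at most $CR_0^2m^{-10}/(\rho\varepsilon)$. The kernels $\theta$, $\nabla_x\theta$ and $\psi$ are bounded by $C$. So the discarded terms in (5)–(7) total at most $C\Lambda(1-\lambda)^T\le Cm^{-10}/\varepsilon$. Both errors are absorbed by $\mathcal E$.

The shortened stream has budget $\Lambda$, so (a) applies to it. This proves (b).

**Step 5: backpropagation.** Now $\varepsilon q$ is replaced by $\alpha v^{(t-1)}$. Let $N_t$ be one plus the supremum, over $|x|,|w|\le1$, of the sub-Gaussian norms of $z^{(t)}(x)$, $w\cdot u^{(t)}$ and $w\cdot v^{(t)}$. Then

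$$N_t\le(1+C\alpha|\delta_t|)\,N_{t-1},$$

so $N_t\le C$. The displacements of these quantities have sub-Gaussian norm at most $C\alpha\Lambda$. The same recursion bounds the Euclidean norm of the state by $C(1+|\omega|)$.

Replacing $v^{(t-1)}$ by $v$ in the increments costs $O(\alpha^2\Lambda^2)$. Thus (12) holds with $q=v$ and with $\alpha$ in place of $\varepsilon$. Steps 2 and 3 apply to $f_1$ and $f_2$ with $\rho=1$. They give the kernel $\theta$ with $\mu=1$, and the error

$$C\big(\alpha\Lambda^2+\alpha^{-1}\sqrt{D/m}\big)\le\mathcal E.$$

This proves (c). ∎

### B. Proof of Proposition 2

By (8), we need a gate for which $K[g',\sigma'']$ approximates a given function of $\tau$. We first show that every continuous function can be approximated in this way. We then compare both training procedures with one deterministic limit.

We use the Müntz–Szász theorem (Rudin, 1987, Theorem 15.26). Let $P$ be a set of positive integers, and let $X$ be the closed span in $C[0,1]$ of $1$ and the powers $y^p$ with $p\in P$.

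- If $\sum_{p\in P}1/p=\infty$, then $X=C[0,1]$.
- Otherwise, $X$ contains no power $y^p$ with $p\ge1$ and $p\notin P$.

**Lemma 1.** *The functions $K[\phi,\sigma'']$, with $\phi$ smooth and compactly supported, are dense in $C[1,3]$.*

*Proof.* Let $H_p$ be the orthonormal Hermite polynomials of $N(0,3)$. Write $\sigma''=\sum_ps_pH_p$, and let $P=\{p\ge1:s_p\ne0\}$. The set $P$ is nonempty. Otherwise $\sigma''$ would be constant, hence zero because $\sigma'$ is bounded, and $\sigma$ would be affine.

We claim that $\sum_{p\in P}1/p=\infty$. The argument is a classical one for gap series. With $z\sim N(0,3)$, the function

$$\Phi(y)=\mathbb E\,\sigma''(z+y)=\mathbb E\big[\sigma''(z)e^{yz/3-y^2/6}\big]=\sum_p\frac{s_p}{\sqrt{3^pp!}}\,y^p$$

is entire, and it is bounded on the real line. Fix $p\in P$. As $R\to\infty$,

$$\frac{\sqrt{3^pp!}}{s_pR^p}\,\Phi(Ry)\to0\qquad\text{uniformly on }[0,1].$$

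The left side is $y^p$ plus a uniformly convergent series in $1$ and the other powers from $P$. So $y^p$ lies in their closed span. The second part of the Müntz–Szász theorem now proves the claim.

Next, $K[H_p,\sigma'']=s_p(\tau/3)^p$. Also $|K[\phi,\sigma'']|\le\|\phi\|\,\|\sigma''\|$, with norms in $L^2(N(0,3))$. Smooth compactly supported functions are dense in that space. Hence the closure of our family contains $\tau^p$ for every $p\in P$.

Extend a given function in $C[1,3]$ continuously to $[0,3]$, with value zero at zero. By the first part of the theorem, it is a uniform limit of combinations of $1$ and these powers. Evaluating at zero shows that the constant terms tend to zero, so they can be dropped. ∎

**Choice of gates.** For each integer $i\ge1$, Lemma 1 gives $\phi_i$ with

$$\sup_{\tau\in[1,3]}\Big|K[\phi_i,\sigma'']-K[\sigma'',\sigma'']-\frac2\tau K[\sigma',\sigma']\Big|\le\frac1i.$$

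An antiderivative of $\phi_i$ is an admissible gate. Let $C_i$ be its constant in Proposition 1. Since $\varepsilon\to0$, we can let $i=i(m)\to\infty$ so slowly that $C_i\varepsilon\to0$. This defines $g_m$, without reference to the network or the data.

For fixed $k$, $T$ and $\Lambda$, the hypotheses of Proposition 1 hold for large $m$. Our choice of $\varepsilon$ gives

$$\mathcal E=C_i\,\varepsilon\,(\Lambda^2+T\sqrt k)\to0.$$

By (7) and (8), the components orthogonal to $x$ of $B(x,\delta)$ and of $\sum_t(\delta_t\cdot\delta)\nabla_x\theta(x,x_t)$ differ by at most

$$(\mathcal E+3\Lambda/i)\,|\delta|. \tag{13}$$

A normalization map satisfies $\nabla x(h)^Tx(h)=0$. So only these orthogonal components are passed on.

**The common limit.** Replace each block by the function $\sum_t\theta(\cdot,x_t)\delta_t$, where the sum runs over its past presentations. Compute errors by exact differentiation through these functions. This defines a deterministic training run. Choose $T$ and $\Lambda$ strictly larger than the lengths and budgets of all its streams.

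The run consists of finitely many forward and backward calls. Treat each block and its normalization as a single operation, and induct over the calls in their order of execution. Suppose that all earlier signals in the fixed-feedback network converge in probability to their deterministic counterparts.

Then its streams have budget $\Lambda$ with probability tending to one. By (5) or (13), the next block call differs from the limiting formula by a term that tends to zero in probability. That formula is continuous in the earlier signals, so the next signal converges as well. Calls to parameter-free operations preserve convergence because they are $C^1$.

The same induction applies to backpropagation, using Proposition 1(c). A test prediction is one more forward pass. ∎

### C. Proofs of Proposition 3 and Corollary 1

At small input scale, both kernels become linear. We compute the error in this approximation and then choose the parameters.

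Let $|h|,|h'|\le1$ and $s\le1$. Since the initial biases are zero, $z=s\,u\cdot h$ and $z'=s\,u\cdot h'$.

Write $\sigma(z)=z/2+e(z)$. The function $e$ is even, and $|e(z)|\le Cz^2$. The cross terms in $\mathbb E[\sigma(z)\sigma(z')]$ vanish by parity, so

$$\theta(sh,sh')=\frac{s^2}4\,h\cdot h'+O(s^4+\mu).$$

Gaussian integration by parts gives

$$\psi(sh,sh')=s\,(2+s^2h\cdot h')\Big(h'\,\mathbb E[\sigma''(z)\sigma''(z')]+h\,\mathbb E[\sigma'''(z)\sigma'(z')]\Big).$$

Since $\sigma''$ is even, the first expectation is $\sigma''(0)^2+O(s^2)$. Since $\sigma'''$ is odd, the second equals $\mathbb E[\sigma'''(z)e'(z')]$, which is $O(s^2)$. Therefore

$$\psi(sh,sh')=2\sigma''(0)^2\,s\,h'+O(s^3).$$

By (10), $W=\sum_t\bar\delta_th_t^T$. If $\mu\le s^4$, Proposition 1 bounds both errors in (11), for $|\delta|\le1$, by

$$C\big(s^2\Lambda+\mathcal E/s^2\big). \tag{14}$$

The bound for general $\delta$ follows by linearity.

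**Part (a).** Take

$$s^2=\frac{c_0\xi}\Lambda,\qquad\varepsilon=\frac{s^4}\Lambda,\qquad\alpha=\frac\rho\Lambda,$$

with $c_0$ small. Then $\mu=s^4$, and the hypotheses of Proposition 1 hold. The bound (14) is at most

$$Cc_0\xi+\frac{C\Lambda}{\rho s^6}\sqrt{\frac{kT^2\log m}m}.$$

The first term is at most $\xi/2$ by the choice of $c_0$. The second is at most $\xi/2$ by the width condition.

**Part (b).** Keep $s$ and $\alpha$, and take

$$\varepsilon=\frac{c\,s^4}{\Lambda\sqrt{k+\log m}}.$$

Then $\mu\le s^4$, and Proposition 1(b) applies with $T=\lceil C\lambda^{-1}\log m\rceil$. The second term above becomes at most

$$\frac{C\Lambda}{\rho\lambda s^6}\sqrt{\frac{k^2\log^4m}m}.$$

This is at most $\xi/2$ by the width condition in (b). ∎

**Proof of Corollary 1.** Associate with each block the matrix (10), built from the presentations it actually receives. After loading, this matrix equals $W_0$. From then on it is updated by the outer products that backpropagation prescribes for the computed activations and errors. By (11), the block's two outputs approximate multiplication by this matrix and by its transpose. This is statement 1.

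For statement 2, choose the bounds on input norm, length and budget strictly above those of the reference run. Induct over calls as in Appendix B, using (11) in place of (5) and (13).

For statement 3, take $\Lambda=T$ and $\xi=1/(3N^3)$. Suppose all signals so far equal those of the reference run. Then $W$ has entries in $\mathbb Z/N^2$, so $Wh$ and $W^T\delta$ have entries in $\mathbb Z/N^3$. The block's error is less than half the spacing of this grid, and rounding recovers the exact product. By induction, the two runs coincide. Proposition 3(a) gives the width. ∎

### D. Proof of Proposition 4

The uncorrelated part of the feedback adds noise in every input direction, and the correlated part is too small to outweigh it.

Normalize $|r|=1$, and let $U$ be the matrix with rows $u_j^T$. Conditionally on $(U,r,w)$,

$$M=\sum_ja_jr_j=\rho\,U^Tr+\sqrt{1-\rho^2}\,G,\qquad G\sim N(0,I_k).$$

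Since $k\le m$, we have $\mathbb E\|U\|_{op}^2\le Cm$. So $\mathbb E(M\cdot w)^2\le1+C\rho^2m$. By Markov's inequality, with probability at least $3/4$,

$$(M\cdot w)^2\le4(1+C\rho^2m).$$

The component $M_\perp$ orthogonal to $w$ is conditionally a shifted isotropic Gaussian in dimension $k-1$. A noncentral chi-squared variable stochastically dominates the central one. So, for a small absolute constant $c$, with probability at least $3/4$,

$$|M_\perp|^2\ge c\,(1-\rho^2)\,k.$$

Both events hold with probability at least $1/2$. On their intersection, $\tan^2\angle(M,w)=|M_\perp|^2/(M\cdot w)^2$ satisfies the stated bound. ∎
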